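\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\hD}{\hat{D}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Enc}{\mathtt{Enc}}
\newcommand{\Dec}{\mathtt{Dec}}

\title{A Short Proof of the Hardness of Private Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Guzm\'an, Kamath, Knop, Kumar and Manurangsi showed that, if one-way
functions exist, then differentially private coresets for $3$-means cannot be
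computed in polynomial time. Their result holds for constant error in the
$\ell_\infty$-metric and for error $\Theta(1/d^2)$ in the $d$-dimensional
Euclidean metric.

We give a simpler proof of both statements. In the $\ell_\infty$-metric, the
squared distance to a \emph{single} center already measures a marginal of Boolean
data, and the reduction takes a few lines. In the Euclidean metric, two centers
suffice, the error can be $d^{-a}$ for any constant $a>0$, and the PCP theorem is
not needed. In particular, we settle the case $k=2$, which they left open.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKMMN06} limits how much any one person's
record can influence a published result. For clustering, a particularly useful
thing to publish is a \emph{coreset}: a point set on which every choice of $k$
centers has nearly the same cost as on the real data, up to a factor
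$1\pm\alpha$ and an additive term $\beta$. An analyst who holds a private coreset
can experiment with it freely at no further loss of privacy.

Accurate private coresets exist~\cite{FFKN09}, but Ghazi et al.~\cite{GGKKKM26}
proved that finding them is intractable if one-way functions exist. They feed
Boolean data to a coreset algorithm and round the output to obtain private
synthetic data, which is hard to generate~\cite{UV20}. Coreset points need not be
Boolean, and most of their analysis goes into controlling the effect of rounding.
This suggests a question.
\begin{quote}\centering\slshape
Can the centers be chosen so that rounding errs in only one direction?
\end{quote}

\subsection{Our Contributions}

They can, and each of the two main theorems of~\cite{GGKKKM26} then follows by
averaging one pointwise inequality. Assuming one-way functions, we rule out
polynomial-time $(\eps,1/n^{\omega(1)})$-DP coreset algorithms in the following
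settings.
\begin{itemize}
\item \textbf{\boldmath The $\ell_\infty$-metric:} some constants
$\alpha,\beta>0$ and any $k\ge1$ (Theorem~\ref{thm:linf}). The case $k=3$ is
\cite[Theorem~8]{GGKKKM26}.
\item \textbf{The Euclidean metric:} $\alpha=\beta=d^{-a}$ for any constant
$a>0$, and any $k\ge2$ (Theorem~\ref{thm:l2}). The case $k=3$, $a=2$ gives
\cite[Theorem~12]{GGKKKM26}.
\end{itemize}

We use no lemma of~\cite{GGKKKM26}. Their proof needs a stronger ``promise''
version of the Ullman--Vadhan theorem, which they extract from the proof
in~\cite{UV20}. Ours needs only the published statement about marginals.
Appendix~\ref{app} nevertheless derives what we use from digital signatures and
the PCP theorem. It also shows that the Cook--Levin reduction can replace the PCP
theorem in the Euclidean case. The $\ell_\infty$ result still rests on the PCP
theorem, as it does in~\cite{GGKKKM26}.

\subsection{Technical Overview}

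Put the data at the corners of the cube $[-1,1]^d$, and consider the single
center $v=(1,-1,1,0,\dots,0)$. A corner is at $\ell_\infty$-distance $1$ from $v$
if its first three signs are $+,-,+$, and at distance $2$ otherwise. So the cost
of $v$ measures how often this sign pattern occurs. For any other point of the
cube, the same two distances are \emph{upper bounds}. Hence a coreset, which must
keep the cost of $v$ high, cannot make the pattern much more frequent. This holds
for all eight patterns on the three coordinates. Their frequencies sum to one, so
all eight are approximately preserved.

In the Euclidean metric, the saving from opening a second center besides the
origin is the positive part of an affine function. Four such savings combine into
a lower bound on the indicator of a sign pattern that is exact on Boolean data.
The argument then ends in the same way.

\subsection{Related Work}

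The closest work is~\cite{GGKKKM26}, which contains the only earlier proof we
know of. We take from it the plan of rounding a coreset by signs and invoking
\cite{UV20}, and the idea of cancelling $\|y\|_2^2$ against the cost of the
origin. That proof encodes a clause by three centers and combines this query with
the cost of the origin through separate completeness and soundness claims. In the
Euclidean case it also shows, by a sum-of-squares identity over all coordinates,
that the coreset is close to Boolean on average, and then applies Cauchy--Schwarz.
Our choice of centers removes these steps, along with the need for perfect
completeness.

The use of signatures to prove hardness of synthetic data is due to Dwork et
al.~\cite{DNRRV09}, and Ullman and Vadhan~\cite{UV20} combined it with PCPs; see
also the survey~\cite{Vad17}. Appendix~\ref{app} is a version of their argument
and is not claimed as new.

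\section{Preliminaries}

Write $t_+=\max\{t,0\}$, and let $e_i$ be the $i$th standard basis vector. Set
$\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ for $t<0$. We apply $\sgn$ to vectors
coordinatewise and to datasets pointwise. A dataset is a nonempty finite sequence
of points. For a real function $f$, we write $f(D)$ for its average over the
dataset $D$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\alg$ is \emph{$(\eps,\delta)$-DP} if
$\Pr[\alg(D)\in W]\le e^\eps\Pr[\alg(D')\in W]+\delta$ for every set $W$ of
outputs, whenever $D'$ is obtained from $D$ by replacing one point.
\end{definition}

This property survives applying a fixed map to each input point, and it survives
post-processing of the output. An \emph{efficient private} algorithm is one that,
on $n$ points in dimension $d$, takes time $(nd)^{O(1)}$ and is
$(\eps,1/n^{\omega(1)})$-DP for some constant $\eps$.

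\subsection{Synthetic Data Generation}

A \emph{pattern} is a vector $v\in\{-1,0,1\}^m$ whose support has size three. For
$x\in\{\pm1\}^m$, let $q_v(x)=1$ if $x$ agrees with $v$ on this support, and let
$q_v(x)=0$ otherwise. The numbers $q_v(D)$ are the three-way marginals of $D$.

\begin{definition}[Sanitizer]
An algorithm is a \emph{$\gamma$-sanitizer} if there is an integer $\nu\ge1$ with
the following property. For all large $m$, given any dataset $D$ of $m^\nu$ points
in $\{\pm1\}^m$, it outputs a dataset $\hD$ in $\{\pm1\}^m$ such that, with
probability at least $2/3$, $|q_v(\hD)-q_v(D)|\le\gamma$ for all patterns $v$.
\end{definition}

\begin{theorem}[Ullman and Vadhan~\cite{UV20}]\label{thm:uv}
If one-way functions exist, then for some constant $\gamma>0$ there is no
efficient private $\gamma$-sanitizer.
\end{theorem}

Their main theorem is stated for two-way marginals. It implies the version above,
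because a two-way marginal is a sum of two three-way marginals.

\begin{observation}\label{obs}
Let $\eta\ge0$. If the differences $q_v(\hD)-q_v(D)$ are all at most $\eta$, or
are all at least $-\eta$, then they all have absolute value at most $7\eta$.
\end{observation}

\begin{proof}
The eight functions $q_v$ with a given support sum to $1$, so their eight
differences sum to $0$.
\end{proof}

\subsection{Coreset Estimation}

Let $\bB_{p,d}$ be the closed unit ball of $\ell_p$ in $\R^d$. For a tuple $\cC$
of centers, put $\cost_\cC(y)=\min_{c\in\cC}\|y-c\|_p^2$. The problem is that
of~\cite[Definition~6]{GGKKKM26}.

\begin{definition}[Coreset]\label{def:coreset}
Let $D$ and $\tD$ be datasets in $\bB_{p,d}$. We call $\tD$ a
\emph{$(k,p,\alpha,\beta)$-coreset} of $D$ if
\[
|\cost_\cC(\tD)-\cost_\cC(D)|\le\alpha\cdot\cost_\cC(D)+\beta
\qquad\text{for all }\cC\in\bB_{p,d}^k .
\]
A \emph{$(k,p,\alpha,\beta)$-coreset estimator} returns such a coreset with
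probability at least $2/3$, for every $d$ and every input of size
$n\ge\Theta(d^\nu)$, where $\nu$ is a constant depending on the estimator.
\end{definition}

After increasing $\nu$, we may assume that it is a positive integer and that
$n=d^\nu$ points suffice for all large $d$. Centers may be repeated and costs lie
in $[0,4]$. Thus, for every tuple $\cC$ of \emph{at most} $k$ centers in the ball,
a coreset satisfies
\begin{equation}\label{eq:xi}
|\cost_\cC(\tD)-\cost_\cC(D)|\le\xi:=4\alpha+\beta .
\end{equation}

\section{\boldmath Hardness in the \texorpdfstring{$\ell_\infty$}{L-infinity}-metric}

\begin{theorem}\label{thm:linf}
If one-way functions exist, then there are constants $\alpha,\beta>0$ such that,
for every $k\ge1$, there is no efficient private $(k,\infty,\alpha,\beta)$-coreset
estimator.
\end{theorem}

We pass the Boolean data to the estimator unchanged, and use each pattern as a
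center.

\begin{proof}
Let $d\ge4$ and let $v\in\{-1,0,1\}^d$ be a pattern. Then
\begin{equation}\label{eq:linf}
\|y-v\|_\infty^2\le4-3q_v(\sgn(y))\quad\text{for all }y\in[-1,1]^d,
\text{ with equality if }y\in\{\pm1\}^d.
\end{equation}
Indeed, $|y_i-v_i|\le1$ whenever $v_i=0$ or $\sgn(y_i)=v_i$, and $|y_i-v_i|\le2$
always. If $y\in\{\pm1\}^d$, a coordinate outside the support of $v$ attains $1$,
and a disagreement on the support attains $2$.

Take $\gamma$ from Theorem~\ref{thm:uv} and set $\alpha=\beta=\gamma/12$. Suppose
that an efficient private estimator $\alg$ exists. Let $D$ consist of $d^\nu$
points of $\{\pm1\}^d$, and let $\tD=\alg(D)$. With probability at least $2/3$,
\eqref{eq:xi} holds. Averaging \eqref{eq:linf} over $\tD$ and over $D$ then gives,
for every pattern $v$,
\[
3q_v(\sgn(\tD))\;\le\;4-\cost_{(v)}(\tD)\;\le\;4-\cost_{(v)}(D)+\xi
\;=\;3q_v(D)+\xi .
\]
By Observation~\ref{obs}, every marginal of $\sgn(\tD)$ is within
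$7\xi/3\le\gamma$ of that of $D$. So $D\mapsto\sgn(\alg(D))$ is an efficient
private $\gamma$-sanitizer, contradicting Theorem~\ref{thm:uv}.
\end{proof}

\begin{remark}\label{rem}
Two extensions take little extra work.

(i) The theorem also holds for $k$-median, where distances are not squared. Use
$\|y-v\|_\infty\le2-q_v(\sgn(y))$ in place of \eqref{eq:linf}.

(ii) Definition~\ref{def:coreset} keeps the coreset inside the unit ball, but the
theorem holds without this requirement. For any $y\in\R^d$, the distance
$\|y-v\|_\infty$ is at most $1+\|y\|_\infty$, and it is at most
$\max\{1,\|y\|_\infty\}$ if $q_v(\sgn(y))=1$. Hence
$q_v(\sgn(y))\le2+2\|y\|_\infty^2-\|y-v\|_\infty^2$. If $q_v(D)=0$, the right side
vanishes on $D$, so $q_v(\sgn(\tD))\le3\xi=\gamma$ for $\alpha=\beta=\gamma/15$.
The proof in Appendix~\ref{app} uses accuracy only for patterns with $q_v(D)=0$.
\end{remark}

\section{Hardness in the Euclidean metric}

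\begin{theorem}\label{thm:l2}
If one-way functions exist, then for every constant $a>0$ and every $k\ge2$, there
is no efficient private $(k,2,d^{-a},d^{-a})$-coreset estimator.
\end{theorem}

This time we bound $q_v$ from below. The bound loses a factor polynomial in the
number $m$ of Boolean coordinates, which we absorb by padding with zeros.

\begin{proof}
Suppose that such an estimator $\alg$ exists. Fix an integer $r\ge6/a$. For
$m\ge3$, put $d=m^r$, so that $\xi=5d^{-a}\le5m^{-6}$. Regard $\R^m$ as the first
$m$ coordinates of $\R^d$. Given a dataset $D$ of $d^\nu=m^{r\nu}$ points in
$\{\pm1\}^m$, run $\alg$ on $D'=(x/m)_{x\in D}$, which lies in $\bB_{2,d}$. Apply
$\rho(y)=\sgn(y_1,\dots,y_m)$ to each point of the result $\tD$, and output the
resulting dataset $\hD$. This algorithm is efficient and private. With probability
at least $2/3$, \eqref{eq:xi} holds for $\tD$ and $D'$; assume that it does.

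For $c\in\bB_{2,d}$, the saving from opening $c$ in addition to the origin is
\[
g_c(y):=\cost_{(0)}(y)-\cost_{(0,c)}(y)=\bigl(2\langle c,y\rangle-\|c\|_2^2\bigr)_+ ,
\]
and $|g_c(\tD)-g_c(D')|\le2\xi$. Fix a pattern $v$ with support $S\subseteq[m]$.
The centers $c=\frac{4}{3m}v$ and $c_i=\frac2m v_ie_i$, for $i\in S$, lie in the
ball. Writing $u_i=mv_iy_i$, define
\[
F(y):=\frac{3m^2}{8}\,g_c(y)-\frac{m^2}{4}\sum_{i\in S}g_{c_i}(y)
=\Bigl(\sum_{i\in S}u_i-2\Bigr)_+-\sum_{i\in S}(u_i-1)_+ .
\]
The first expression shows that $|F(\tD)-F(D')|\le\frac94m^2\xi$.

If $y=x/m$ with $x\in\{\pm1\}^m$, then $u_i=v_ix_i\in\{\pm1\}$, and so
$F(y)=q_v(x)$. For arbitrary $y$, the identity $u_i=\min\{u_i,1\}+(u_i-1)_+$ gives
\[
F(y)\;\le\;\Bigl(\sum_{i\in S}\min\{u_i,1\}-2\Bigr)_+\;\le\;q_v(\rho(y)).
\]
The last step holds because the middle term is at most $1$, and is $0$ unless all
three $u_i$ are positive. Averaging, we obtain for every pattern $v$
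\[
q_v(\hD)\;\ge\;F(\tD)\;\ge\;F(D')-\tfrac94m^2\xi\;=\;q_v(D)-\tfrac94m^2\xi .
\]
By Observation~\ref{obs}, our algorithm is a sanitizer with error
$\frac{63}{4}m^2\xi\le80m^{-4}$. This tends to zero, contradicting
Theorem~\ref{thm:uv}.
\end{proof}

\section{Conclusion and Open Questions}

The signs of a coreset of Boolean data preserve its marginals, already for one
center in the $\ell_\infty$-metric and two centers in the Euclidean metric. This
recovers both theorems of~\cite{GGKKKM26}. It also answers their question about
$k=2$ and, for the $\ell_\infty$-metric, their question about $k$-median.

Our argument does not answer their question about constant error in the Euclidean
metric, since polynomial padding cannot take the error beyond $d^{-a}$. We also do
not know whether Theorem~\ref{thm:linf} can be proved without the PCP theorem.

\appendix

\section{Hardness of Sanitizing Marginals}\label{app}

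We prove Theorem~\ref{thm:uv} along the lines of~\cite{DNRRV09,UV20}. A reader who
accepts the published theorem needs this appendix only for
Remark~\ref{rem}(ii) and for the fact that Theorem~\ref{thm:l2} does not require
PCPs.

\subsection{Background}

\paragraph{Digital signatures~\cite{NY89,Rom90}.}
If one-way functions exist, there is a polynomial-time signature scheme for
$\lambda$-bit messages, where $\lambda$ is the security parameter, with the
following properties. Verification is deterministic and accepts every honestly
generated signature. A polynomial-time adversary, given the verification key and a
signing oracle, has negligible probability of producing a valid
message--signature pair whose message it did not submit to the oracle.

\paragraph{The PCP theorem~\cite{AS98,ALMSS98}.}
Say that $x$ \emph{matches} $v$ if $q_v(x)=1$. A clause on three distinct
variables forbids exactly one pattern, so a 3CNF formula is a list of forbidden
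patterns. (A shorter clause can be padded with new variables in all sign
combinations, which changes the constant below by a constant factor.) We use the
PCP theorem in its witness-preserving form, as in~\cite{UV20}. There is a constant
$\gamma>0$ such that any Boolean circuit $C$ can be converted in polynomial time
into a nonempty list $V$ of patterns, with maps $\Enc$ and $\Dec$, computable in
polynomial time given $C$, such that:
\begin{itemize}
\item if $C(w)=1$, then $\Enc(w)$ matches no pattern in $V$;
\item if $x$ matches at most a $\gamma$ fraction of $V$, then $C(\Dec(x))=1$.
\end{itemize}

\subsection{The Forging Argument}

\begin{proof}[Proof of Theorem~\ref{thm:uv}]
Let $\gamma$ be the constant above, and suppose there is an efficient private
$\gamma$-sanitizer with exponent $\nu$ and privacy parameters $(\eps,\delta)$.
Generate a key pair. Let $C$ be the circuit, built from the verification key, that
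accepts the valid message--signature pairs, and obtain $V,\Enc,\Dec$ from it. By
adding unused variables, we may take the number of variables to be a fixed
polynomial $m=m(\lambda)\ge\lambda$. Put $n=m^\nu$. For large $\lambda$, we can
view $1,\dots,n$ as distinct $\lambda$-bit messages. Let $\sigma_j$ be a signature
of $j$, and set
\[
D=\bigl(\Enc(1,\sigma_1),\dots,\Enc(n,\sigma_n)\bigr).
\]

Let $\mathcal B$ run the sanitizer, select an output point that matches the fewest
patterns of $V$, and apply $\Dec$ to it. For fixed keys, $\mathcal B$ is
$(\eps,\delta)$-DP. Every $v\in V$ has $q_v(D)=0$. So, with probability at least
$2/3$, the sanitizer's output $\hD$ has $q_v(\hD)\le\gamma$ for all $v\in V$. By
averaging, the selected point then matches at most a $\gamma$ fraction of $V$, and
$\mathcal B(D)$ is a valid pair.

Let $W_i$ be the set of valid pairs whose message is not in $[n]\setminus\{i\}$.
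Every valid pair lies in some $W_i$. Let $D^{(i)}$ be $D$ with its $i$th point
replaced by $(1,\dots,1)$. Privacy gives
\[
\frac23\;\le\;\sum_{i=1}^n\Pr[\mathcal B(D)\in W_i]
\;\le\;e^\eps\sum_{i=1}^n\Pr[\mathcal B(D^{(i)})\in W_i]+n\delta .
\]
This holds for every choice of keys and signatures, and hence on average over
them.

Now consider the adversary that picks $i\in[n]$ uniformly, requests signatures of
all $j\in[n]\setminus\{i\}$, builds $D^{(i)}$, and outputs $\mathcal B(D^{(i)})$.
It runs in polynomial time, and any output in $W_i$ is a forgery. For large
$\lambda$, it therefore succeeds with probability at least
$e^{-\eps}\bigl(\frac{2}{3n}-\delta\bigr)\ge\frac{e^{-\eps}}{3n}$. Since $n$ is
polynomial in $\lambda$, this contradicts the security of the scheme.
\end{proof}

\paragraph{Avoiding PCPs in the Euclidean case.}
The proof of Theorem~\ref{thm:l2} produces a sanitizer with error $80m^{-4}$.
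There are only $8\binom m3$ patterns, and $80m^{-4}\cdot8\binom m3<1$ for large
$m$. Run the argument above with this sanitizer, after removing repetitions from
$V$. When the sanitizer is accurate, an output point matches fewer than one
pattern of $V$ on average, so the selected point matches none. Thus $\Dec$ has to
work only on fully satisfying assignments, and the Cook--Levin reduction from
circuits to 3CNF formulas suffices: $\Enc$ lists the values of all wires, and
$\Dec$ reads off the input wires.

\end{document}
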